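# How many states does a quantum recommender system need to recognise a phase?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low energy recommender system receives a Hamiltonian and selects, among $k$ fixed quantum states, the one of lowest energy. Brahmachari, Lumbreras and Tomamichel observed numerically that this rule approximately classifies the phases of an Ising chain and a cluster chain. We determine how large $k$ must be for it to classify generalised cluster chains of range $r$. For $r\le2$ the classification can be exact, and the two-parameter cluster model needs exactly seven states. For $r\ge3$ no finite set of states is exact, and classifying all Hamiltonians of relative gap at least $\Delta$ takes $\Delta^{-\Theta(r)}$ states. Our main result concerns random couplings. Although there are only $r+1$ phases, any fixed accuracy strictly between $0$ and $1$ takes $e^{\Theta(r)}$ states. With $e^{o(r)}$ states, however they are chosen, the recommended state is in the wrong phase with probability tending to one.

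## I. Introduction

A recommender system answers a stream of requests by choosing items from a fixed list, and improves its choices from the feedback it receives. Bandit models for such problems were extended to unknown quantum states in [2]. Brahmachari, Lumbreras and Tomamichel [1] then introduced the quantum contextual bandit, where the items are $k$ unknown states and each request, or context, is an observable. Their main application takes a Hamiltonian as the context and asks for the state of lowest energy. They tested it on the Ising chain with three states and on a cluster chain with five, each state taken from deep inside a phase. Colouring each Hamiltonian by the state recommended for it reproduced the Ising phase diagram and approximated the cluster one. They proposed to regard the learner as an online phase classifier.

Both models are generalised cluster chains [3, 4], a family that has become a benchmark for learning phases. It has been used with quantum neural networks [5], with kernel bandits [6] and, with up to 200 couplings, for automated phase discovery [7]. Huang et al. [8] proved that no single linear observable separates certain topological phases of states. That result does not cover a recommender, whose input is a Hamiltonian and whose rule is a maximum of many linear functions. Such a rule is essentially a nearest-neighbour classifier. Exponential lower bounds are known for exact nearest-neighbour representations of certain Boolean functions [9, 10], but they do not address phases or approximate classification.

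We ask how many states the classifier of [1] needs. A chain of range $r$ has $r+1$ couplings and $r+1$ phases, labelled by a winding number, so one might hope that a few states per phase suffice. To our knowledge no upper or lower bound was known. We prove the following.

1. **Random couplings.** With any $k$ states, the recommendation is in the correct phase with probability $O\big(((1+\log k)/r)^{1/6}\big)$. For every fixed $p<1$, accuracy $p$ is attained with $e^{O(r)}$ states (Theorems 4 and 8).
2. **Gapped couplings.** For $r\ge3$ and $\Delta$ below an absolute constant, correctness on all Hamiltonians of relative gap at least $\Delta$ takes $\Delta^{-\Theta(r)}$ states (Theorems 5 and 8).
3. **Exact classification.** A finite set of states can classify every gapped Hamiltonian if and only if $r\le2$. These are exactly the ranges simulated in [1]. The cluster model of [1] needs seven states (Theorem 9).

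The main tool is an anticoncentration inequality for convex partitions of Gaussian space. Its proof builds on the surface-area method of Ball and Nazarov [11, 12] and is related to the convex influences used by De, Nadimpalli and Servedio [13]. Those works treat one convex set. We must treat exponentially many small and possibly very thin cells, which we do by adapting the noise to each cell.

Section II defines the model. Section III proves the lower bounds, and Section IV constructs matching sets of states. Section V treats the cluster model of [1].

## II. The model

We write $c,C$ for positive absolute constants that may change from line to line, and $|\cdot|$ for the Euclidean norm. Norms $\|\cdot\|_p$ of functions use the uniform probability measure on the circle.

Fix a range $r\ge1$ and put $D=r+1$. A *context* $x=(x_0,\dots,x_r)\in\mathbb R^D$ specifies a Hamiltonian on $n$ qubits and a polynomial,

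$$
H(x)=\sum_{i=1}^n\Big(x_0Z_i-\sum_{\alpha=1}^r x_\alpha X_iZ_{i+1}\cdots Z_{i+\alpha-1}X_{i+\alpha}\Big),\qquad f_x(z)=\sum_{\alpha=0}^r x_\alpha z^\alpha .
$$

The Ising chain has $r=1$, and the cluster model of [1] is $x=(1,j_1,j_2)$.

We use the free-fermion solution in the limit $n\to\infty$; see [4]. The one-particle energies are $2|f_x(e^{i\theta})|$. The context is *gapped* if $f_x$ has no zero on the unit circle. Its *phase* is then the winding number $\omega(x)\in\{0,\dots,r\}$, the number of zeros of $f_x$ in the unit disc. Its *relative gap* is $\min|f_x|/\max|f_x|$ on the circle.

The *energy vector* $v\in\mathbb R^D$ of a state $\rho$ is defined by $v\cdot x=-\operatorname{Tr}(\rho H(x))/n$. The ground state of a gapped chain with real polynomial $g$, of any degree, has the limiting energy vector

$$
v(g)\cdot x=\frac1\pi\int_0^\pi\operatorname{Re}\Big(f_x\,\frac{\bar g}{|g|}\Big)(e^{i\theta})\,d\theta. \tag{1}
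$$

**Definition 1 (Phase classifier).** An *environment* is a list of $k$ states with energy vectors $v_a$ and phase labels $w_a$. It is *correct* on a gapped context $x$ if every $a$ that maximises $v_a\cdot x$ has $w_a=\omega(x)$. Its *accuracy* is the probability of being correct on a standard Gaussian $x$, or equivalently on a uniformly random direction. It is *physical* if each state is the ground state of a gapped chain of some finite range, labelled by the winding number of that chain.

Let $k_{\rm avg}(r,p)$ be the least size of a physical environment with accuracy at least $p$. Let $k_{\rm gap}(r,\Delta)$ be the least size of one that is correct on all contexts of relative gap at least $\Delta$. Our lower bounds hold for arbitrary vectors and labels, so they also cover mixed and interacting states at any $n$.

The learner of [1] does not know the energy vectors, but in the long run this does not matter. Its regret is the expected sum over rounds of $\max_a v_a\cdot x_t-v_{a_t}\cdot x_t$, where $a_t$ is the action it plays.

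**Proposition 2.** *Suppose the $v_a$ are distinct and the contexts $x_t$ are independent standard Gaussians. For any learner with regret $o(T)$, the expected fraction of the first $T$ rounds with $w_{a_t}=\omega(x_t)$ converges to the accuracy.*

*Proof.* Let $s(x)$ be the difference between the two largest values of $v_a\cdot x$, which is positive almost surely. For $\epsilon>0$, the expected fraction of suboptimal actions is at most $\Pr[s(x)\le\epsilon]+\mathrm{Regret}_T/(\epsilon T)$. Let $T\to\infty$ and then $\epsilon\to0$. ∎

We will work with the centred function

$$
F_x(\theta)=D^{-1/2}e^{-ir\theta/2}f_x(e^{i\theta})=A_x(\theta)+iB_x(\theta),\qquad \|F_x\|_2=|x|/\sqrt D .
$$

Here $A_x$ is real and even, $B_x$ is real and odd, and both have frequencies $\alpha-r/2$. Every such pair comes from a context. Write $x=x^++x^-$ for the symmetric and antisymmetric parts under $\alpha\mapsto r-\alpha$. Then $A_x$ depends only on $x^+$, and $B_x$ only on $x^-$.

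The argument of $F_x$ increases by $\pi(\omega(x)-r/2)$ over $[0,\pi]$. Counting crossings of the real axis gives the following rule. Let $x,x'$ be gapped with the same $B\not\equiv0$. Suppose $A_x$ and $A_{x'}$ have the same sign at every zero of $B$ in $[0,\pi]$, except possibly at some simple zeros $\varphi_j\in(0,\pi)$. Then

$$
\omega(x)-\omega(x')=\sum_j\operatorname{sgn}B'(\varphi_j)\,\big(\operatorname{sgn}A_x(\varphi_j)-\operatorname{sgn}A_{x'}(\varphi_j)\big). \tag{2}
$$

We also use Bernstein's inequality: a trigonometric polynomial $P$ with frequencies in $[-\lambda,\lambda]$ has $\|P'\|_p\le\lambda\|P\|_p$ for $p=2,\infty$.

## III. Lower bound

The contexts for which a given state is optimal form a convex polyhedron. This is the only property of the recommender that we use.

### A. Convex partitions of Gaussian space

We recall three facts.

- A standard Gaussian vector conditioned on a convex set of positive probability has covariance at most $I$ [14].
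- Marginals of log-concave densities are log-concave, and a log-concave density on $\mathbb R$ with standard deviation $s$ is bounded by $1/s$ [15].
- Consider a sum of independent Bernoulli variables, $N$ of which have parameters in $[0.1,0.9]$. It takes any given value with probability at most $C/\sqrt N$ [16].

**Lemma 3.** *Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$, let $|h_j|\le h$, and put $W(\xi)=\#\{j:\xi_j>h_j\}$. Partition $\mathbb R^m$, up to null sets, into at most $k$ convex polyhedra, each carrying a label. If $w_K$ is the label of the cell $K$ containing $\xi$, then*

$$
\Pr[W(\xi)=w_K]\le C_h\Big(\frac{1+\log k}{m}\Big)^{1/6}.
$$

*Proof.* We find a perturbation of $\xi$ that nearly preserves its law within each cell but randomises $W$. Put $\eta=(1+\log k)/m$ and assume $\eta\le1$. Set $M=\eta^{-1/3}$ and $\sigma=M/m\le1$.

Given $K$, the vector $\xi$ has a log-concave density $p$ with mean $b$ and covariance $0\prec\Sigma\preceq I$. Its relative entropy to the standard Gaussian is $L=-\log\Pr[K]$, and $\mathbb EL\le\log k\le\eta m$. Gaussians maximise entropy for a given covariance. Hence, in terms of the eigenvalues $\lambda_i\le1$ of $\Sigma$,

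$$
L\ge\tfrac12\sum_i(\lambda_i-1-\log\lambda_i)\ge\tfrac14\operatorname{Tr}(I-\Sigma)^2. \tag{3}
$$

Let $G$ be a standard Gaussian vector independent of $\xi$, and put $V=\Sigma^{1/2}G$.

*Step 1: the noise $\sigma V$ nearly preserves each cell.* Let $\nu$ be the outer unit normal of $K$. For a fixed vector $v$,

$$
\int|p(y+v)-p(y)|\,dy\le\int_K|v\cdot y|\,p\,dy+\int_{\partial K}|v\cdot\nu|\,p\,dS. \tag{4}
$$

For $y\in\partial K$, the variable $\nu\cdot(y-\xi)$ is nonnegative given $K$, with density at most $1/|\Sigma^{1/2}\nu|$. Its mean therefore satisfies $\nu\cdot(y-b)\ge|\Sigma^{1/2}\nu|/2$. The divergence theorem and (3) give

$$
\int_{\partial K}|\Sigma^{1/2}\nu|\,p\,dS\le2\int_K\operatorname{div}\big((y-b)p\big)\,dy=2(m-\operatorname{Tr}\Sigma)\le4\sqrt{mL}.
$$

Put $v=\sigma V$ in (4) and average over $G$ and $K$. Since $\mathbb E|\xi|\le\sqrt m$, we obtain

$$
\Pr[W(\xi)=w_K]\le\Pr[W(\xi+\sigma V)=w_K]+5M\sqrt\eta. \tag{5}
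$$

*Step 2: the noise can be given independent coordinates.* Call $j$ *good* for $K$ if $\Sigma_{jj}\ge1/2$. By (3), at most $16L$ indices are bad. Put $V'_j=G_j$ for good $j$ and $V'_j=0$ for bad $j$.

Given $K$ and $G$, the probability that $h_j$ separates $\xi_j+\sigma V_j$ from $\xi_j+\sigma V'_j$ is at most $\sigma|V_j-V'_j|/\sqrt{\Sigma_{jj}}$. For a bad index this averages over $G$ to at most $\sigma$. For the good indices we use

$$
\sum_j\mathbb E_G|V_j-G_j|\le\sqrt{m\operatorname{Tr}(I-\Sigma^{1/2})^2}\le2\sqrt{mL}.
$$

Hence

$$
\Pr[W(\xi+\sigma V)\ne W(\xi+\sigma V')]\le\sigma\,\mathbb E\big(16L+3\sqrt{mL}\big)\le19M\sqrt\eta. \tag{6}
$$

*Step 3: many good coordinates are near their thresholds.* Let $N$ count the indices with $|\xi_j-h_j|\le\sigma$, and let $N'$ count the good ones among them. Unconditionally, $N$ is a sum of independent Bernoulli variables with $\mathbb EN\ge c_hM$.

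Given $K$, let $p_j$ be the density of $\xi_j$, and let $\delta_j$ be its total variation distance from the standard normal density $p_0$. Pinsker's inequality and superadditivity of relative entropy give $\sum_j\delta_j^2\le L/2$.

On each of $[y-u,y]$ and $[y,y+u]$, the average of $p_j$ is at least $p_0(y)-u-\delta_j/u$. By log-concavity, $p_j(y)$ is at least the smaller of the two averages. Taking $u=\sqrt{\delta_j}$ gives $p_j\ge p_0-2\sqrt{\delta_j}$. Therefore

$$
\mathbb EN'\ge\mathbb EN-16\sigma\,\mathbb EL-4\sigma\,\mathbb E\sum_j\sqrt{\delta_j}\ \ge\ \mathbb EN-20M\eta^{1/4},
$$

where we used $\sum_j\sqrt{\delta_j}\le m^{3/4}L^{1/4}$. Chebyshev's inequality for $N$ and Markov's inequality for $N-N'\ge0$ yield

$$
\Pr[N'<c_hM/4]\le C_h\big(M^{-1}+\eta^{1/4}\big). \tag{7}
$$

*Step 4: anticoncentration.* Given $\xi$, the label $w_K$ is fixed and $W(\xi+\sigma V')$ is a sum of independent Bernoulli variables. At least $N'$ of them have parameters in $[0.1,0.9]$. So the sum equals $w_K$ with probability at most $C/\sqrt{N'}$. Together with (5)–(7), this gives

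$$
\Pr[W(\xi)=w_K]\le C_h\big(M\sqrt\eta+\eta^{1/4}+M^{-1/2}\big)\le 3C_h\,\eta^{1/6}.\qquad∎
$$

### B. Random contexts

We now find the function $W$ of Lemma 3 inside the winding number. We need two classical inequalities for points $\varphi_j$ that are $1/D$-separated modulo $2\pi$ [17, 18].

- **Large sieve.** If the frequencies of $P$ lie in $[-D,D]$ and differ by integers, then $\sum_j|P(\varphi_j)|^2\le CD\|P\|_2^2$.
- **Hilbert's inequality.** The matrix with zero diagonal and entries $1/\sin\frac{\varphi_i-\varphi_j}2$ has operator norm at most $CD$.

The second bound also holds with entries $\cot\frac{\varphi_i-\varphi_j}2$, by writing the cosine as an average of two exponentials.

**Theorem 4.** *Every environment of $k$ states has accuracy at most*

$$
C\Big(\frac{1+\log k}{r}\Big)^{1/6}.
$$

*In particular, $\log k_{\rm avg}(r,p)\ge cp^6r-1$.*

*Proof.* We may assume that $D$ is large. Steps 1 and 2 involve only $B=B_x$, and hence only $x^-$.

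*Step 1: $B$ has many steep, separated zeros.* We have $\mathbb E\|B\|_4^4\le3$. The map $x\mapsto\|B_x\|_4$ is $D^{-1/4}$-Lipschitz, because $\|B\|_4^2\le\|B\|_2\|B\|_\infty$. By Gaussian concentration, $\|B\|_4\le2$ with probability $1-O(1/D)$.

Consider the points $\theta_i=2\pi i/D$ in $[\pi/4,3\pi/4]$. Summation by parts shows that $(B(\theta_i),B'(\theta_i)/D)$ has covariance $\operatorname{diag}(1/2,1/24)+O(1/D)$, uniformly in $i$. Let $\epsilon\in(0,1)$ be a constant to be fixed below. Take a $(C/\epsilon)$-Lipschitz function $\psi:\mathbb R^2\to[0,1]$ that equals $1$ on $[-\epsilon/2,\epsilon/2]\times[3,\infty)$ and vanishes outside $[-\epsilon,\epsilon]\times[2,\infty)$.

The sum $\sum_i\psi(B(\theta_i),B'(\theta_i)/D)$ has mean at least $c_0\epsilon D$, with $c_0$ absolute. By the large sieve it is $(C\sqrt D/\epsilon)$-Lipschitz in $x$, so its variance is at most $CD/\epsilon^2$. Thus, with probability $1-O_\epsilon(1/D)$, at least $c_0\epsilon D/2$ indices satisfy

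$$
|B(\theta_i)|\le\epsilon,\qquad B'(\theta_i)\ge2D. \tag{8}
$$

Apply the large sieve to $B''$ at its points of largest modulus in the windows $|\theta-\theta_i|\le1/D$. When $\|B\|_4\le2$, at most $C\epsilon^2D$ windows contain a point with $|B''|>D^2/\epsilon$. Fix $\epsilon$ so that this number is at most $c_0\epsilon D/4$.

For each remaining index satisfying (8), we have $B'\ge D$ on $|\theta-\theta_i|\le\epsilon/D$, and so $B$ vanishes somewhere in that interval. We obtain at least $cD$ zeros $\varphi_j\in(0,\pi)$ that are $1/D$-separated and satisfy $B'(\varphi_j)\ge D$.

*Step 2: directions that change one crossing each.* Define

$$
E_j(\theta)=\frac{B(\theta)}D\cot\frac{\theta-\varphi_j}2 .
$$

The pole cancels, so $E_j$ is a real trigonometric polynomial with frequencies $\alpha-r/2$. Hence $E_j(\theta)+E_j(-\theta)=A_{y_j}(\theta)$ for a symmetric vector $y_j$. This function equals $2B'(\varphi_j)/D\ge2$ at $\varphi_j$, and it vanishes at every other zero of $B$ in $[0,\pi]$.

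To bound the Gram matrix of the $E_j$, let

$$
q(\varphi)=\text{p.v.}\,\frac1{2\pi}\int_{-\pi}^{\pi}B(\theta)^2\cot\frac{\theta-\varphi}2\,d\theta .
$$

Up to sign this is the conjugate function of $B^2$. It is a trigonometric polynomial of degree at most $r$, with $\|q\|_2\le\|B\|_4^2\le4$. By the large sieve, after discarding half of the zeros we may assume $|q(\varphi_j)|+|q'(\varphi_j)|/D\le C$ for all $j$.

Use the identity $\cot a\cot b=-1+(\cot b-\cot a)\cot(a-b)$ off the diagonal, and integration by parts on it. This gives

$$
D^2\langle E_i,E_j\rangle=-\|B\|_2^2+
\begin{cases}
\big(q(\varphi_i)-q(\varphi_j)\big)\cot\frac{\varphi_i-\varphi_j}2,&i\ne j,\\[2pt]
2q'(\varphi_j),&i=j.
\end{cases}
$$

The constant and diagonal parts have operator norm at most $CD$. The remaining part is the commutator of $\operatorname{diag}(q(\varphi_j))$ with the cotangent matrix, so Hilbert's inequality bounds it by $CD$ too. Consequently there is an absolute constant $C_1$ with

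$$
\Big|\sum_j\xi_jy_j\Big|^2\le4D\Big\|\sum_j\xi_jE_j\Big\|_2^2\le C_1^2|\xi|^2\qquad\text{for all }\xi. \tag{9}
$$

*Step 3: reduction to Lemma 3.* Given $x^-$, the vector $x^+$ is standard Gaussian in the symmetric subspace. By (9) we may generate it as

$$
x^+=y+C_1^{-1}\sum_j\xi_jy_j,
$$

where the $\xi_j$ are independent standard normals and $y$ is an independent centred Gaussian vector with covariance at most $I$.

With probability $1-O(1/D)$ we have $|y|^2\le2D$. The large sieve then gives $|A_y(\varphi_j)|\le C$ for a set $J$ of $m\ge cD$ indices. Condition on $x^-$, on $y$, and on the $\xi_j$ with $j\notin J$.

For $j\in J$ we have $A_x(\varphi_j)=A_y(\varphi_j)+\kappa_j\xi_j$ with $\kappa_j\ge2/C_1$. The values of $A_x$ at all other zeros of $B$ are fixed, and almost surely nonzero. By (2),

$$
\omega(x)=\text{const}+2\,\#\{j\in J:\xi_j>h_j\},\qquad h_j=-A_y(\varphi_j)/\kappa_j,\qquad |h_j|\le C.
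$$

The context is an affine function of $(\xi_j)_{j\in J}$. If ties are broken by least index, the recommendation therefore partitions $\mathbb R^J$ into at most $k$ convex polyhedra, up to null sets. Lemma 3 applies. The excluded events add $O(1/D)$ to its bound. ∎

Interactions reduce the winding number to its residue modulo $8$ [19], and the obstruction survives this reduction. In Step 4 of Lemma 3, the characteristic function of the Bernoulli sum is at most $e^{-cN'}$ in modulus at $\pm\pi/2$ and $\pi$. Each residue modulo $4$ therefore has probability at most $1/4+e^{-cN'}$. It follows that $e^{o(r)}$ states predict $\omega\bmod8$ with probability at most $1/4+o(1)$. Accuracy $1/4$ is already possible from the sign of $f_x(1)f_x(-1)$, which determines the parity of $\omega$.

### C. Gapped contexts

**Theorem 5.** *There are absolute constants $c,\Delta_0>0$ such that $k_{\rm gap}(r,\Delta)\ge\Delta^{-cr}$ for all $r\ge3$ and $\Delta\le\Delta_0$. The bound also holds for non-physical environments.*

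*Proof.* We construct many contexts in one phase whose pairwise midpoints lie in other phases, all with relative gap at least $\Delta$. A state that is optimal at two contexts is optimal at their midpoint, so each context needs its own state. A bound for one range holds for all larger ranges, by padding with zeros.

*Range $3$.* Let $\delta\le1/64$. For $s\in[1/4,1/2]$, define a context by

$$
A=a\cos\tfrac\theta2,\quad B=b\sin\tfrac\theta2,\qquad b=\cos\theta+s,\quad a=sb-\delta.
$$

Take the values of $s$ spaced by $4\sqrt\delta$. The midpoint of the contexts $s\ne s'$ has $b=\cos\theta+\bar s$ and $a=\bar sb+e$, where $\bar s=(s+s')/2$ and $e=(s-s')^2/4-\delta\ge3\delta$. The contexts themselves have this form with $e=-\delta$. In all cases $\delta\le|e|\le1/64$.

Where $|b|\ge1/8$ we have $|a|\ge1/64$, and so $|F|\ge1/64$. Elsewhere both half-angle factors exceed $0.4$, and $|a|+|b|\ge\delta$. All the relative gaps are thus at least $c\delta$.

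The contexts with $s\in[1/4,1/2]$ form a connected gapped family, so they share one phase. Comparing a midpoint with the context $\bar s$ in (2) shows that its phase is different. Taking $\delta=C\Delta$ gives $k_{\rm gap}(3,\Delta)\ge c\Delta^{-1/2}$. This proves the theorem for $3\le r<20$.

*Range $10N$ with $N\ge2$.* Put $\epsilon=\Delta^{1/4}$, $\delta=64\epsilon^4$ and $\theta_j=\pi j/N$. The Fejér kernel $\Phi(\theta)=\big(\sin N\theta/(2N\sin\frac\theta2)\big)^2$ has degree $2N-1$, and its $2N$ translates by the $\theta_j$ sum to $1$. For $s\in[0,\epsilon]^{N-1}$ let

$$
T_s(\theta)=\sum_{j=1}^{N-1}s_j\big(\Phi(\theta-\theta_j)-\Phi(\theta+\theta_j)\big).
$$

This function is odd and bounded by $\epsilon$. It satisfies $T_s(\theta_j)=s_j$, where $s_0=s_N=0$. Define a context by

$$
B=\sin N\theta+T_s\cos N\theta,\qquad A=T_sB-\delta\cos N\theta.
$$

With $U=(T_s-T_{s'})/2$, the midpoint of the contexts $s$ and $s'$ is

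$$
B=\sin N\theta+T_{\bar s}\cos N\theta,\qquad A=T_{\bar s}B+(U^2-\delta)\cos N\theta. \tag{10}
$$

Let all coordinates of $s-s'$ be multiples of $40\epsilon^2$. Suppose $\theta\in[0,\pi]$ and $|B(\theta)|\le\epsilon$. Then $|\sin N\theta|\le2\epsilon$, so $|\cos N\theta|\ge1/2$ and $\theta$ is within $\pi\epsilon/N$ of some $\theta_j$. Bernstein's inequality gives $|U'|\le N\epsilon$. Hence $|U(\theta)|\le4\epsilon^2$ if $s_j=s'_j$, and $|U(\theta)|\ge16\epsilon^2$ otherwise. In both cases $|A|+|B|\ge24\epsilon^4$ at $\theta$.

Since $|F|\le2$ everywhere, (10) has relative gap at least $\Delta$. The case $s=s'$ shows that the whole cube of contexts is gapped, and so lies in one phase.

At every zero of $B$, the derivative $B'$ is nonzero and has the sign of $\cos N\theta$. Thus $AB'$ has the sign of $U^2-\delta$ there. There is a zero near each interior $\theta_j$, because $B$ has opposite signs at $\theta_j\pm\pi/(2N)$. By (2), a midpoint with $s\ne s'$ has a strictly larger winding number than the context $\bar s$.

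The grid of spacing $40\epsilon^2$ contains at least $(40\epsilon)^{-(N-1)}$ contexts, which is at least $\Delta^{-(N-1)/8}$ for small $\Delta$. For $r\ge20$ take $N=\lfloor r/10\rfloor$. ∎

## IV. Algorithm

We construct environments from algorithms that compute the winding number by testing signs of linear forms in the couplings. Each possible run of the algorithm becomes one state.

### A. States with prescribed energies and phase

By (1), the ground state energy per site of $H(x)$ is $-\|f_x\|_1$. Limiting energy vectors therefore lie in the symmetric convex body

$$
\mathcal K=\{v:\ v\cdot x\le\|f_x\|_1\text{ for all }x\in\mathbb R^D\}.
$$

**Lemma 6.** *For every $v$ in the interior of $\mathcal K$ and every integer $w\ge0$, there is a gapped chain $g$ of finite range with winding number $w$ and $v(g)=v$.*

*Proof.* For a bounded measurable real function $\psi$ on $[0,\pi]$, let $v[\psi]$ be given by (1) with $e^{i\psi}$ in place of $g/|g|$. The convex hull of these vectors has support function $\|f_x\|_1$, so its closure is $\mathcal K$. Hence $v$ is interior to a simplex $S$ whose vertices are convex combinations of finitely many $v[\psi_i]$. Write $u=\sum_i\lambda_i(u)v[\psi_i]$ for $u\in S$, with convex weights that are affine in $u$.

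Cut $[0,\pi]$ into $\ell$ equal intervals, and divide each in the proportions $\lambda_i(u)$. Let $\psi_u$ equal $\psi_i$ on the $i$th piece of each interval. As $\ell\to\infty$, we have $v[\psi_u]\to u$ uniformly on $S$.

Fix a large $\ell$. The map $u\mapsto\psi_u$ is continuous into $L^2$. By compactness, the partial sums $\sum_{j\le J}c_j(u)\sin j\theta$ of the sine series of $\psi_u(\theta)-w\theta$ converge in $L^2$ uniformly in $u$. Fix a large $J$, and let $g_u$ be $z^w$ times a Taylor polynomial of $\exp\sum_{j\le J}c_j(u)z^j$, of a degree independent of $u$.

For large degree, every $g_u$ is a real gapped polynomial with winding number $w$. The map $u\mapsto v(g_u)$ is continuous, and our choices can make it uniformly close to the identity. Then $u\mapsto v+u-v(g_u)$ sends a small closed ball around $v$ into itself. Brouwer's theorem gives a fixed point, at which $v(g_u)=v$. ∎

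### B. From decision trees to environments

A *linear decision tree* is a finite binary tree whose internal nodes test the signs of nonzero linear forms in $x$. Each leaf $a$ has an integer label $w_a\ge0$. Let $P_a$ be the closed cone of contexts that satisfy, weakly, all the tests leading to $a$. The next proof uses geometric weights, as in the simulation of decision lists by Hansen and Podolskii [20]; see also [10].

**Lemma 7.** *Consider a linear decision tree with $k$ leaves.*

1. *If it outputs $\omega(x)$ with Gaussian probability greater than $p$, then $k_{\rm avg}(r,p)\le k$.*
2. *If $\omega(x)=w_a$ for every leaf $a$ and every $x\in P_a$ of relative gap at least $\Delta$, then $k_{\rm gap}(r,\Delta)\le k$.*

*Proof.* Let $\ell_1,\ell_2,\dots$ be the forms on the path to $a$, signed so that they are nonnegative on $P_a$. Put $v_a(\epsilon)=\sum_i\epsilon^i\ell_i$. For small $\epsilon>0$ these vectors are interior to $\mathcal K$, and Lemma 6 realises them in the phases $w_a$.

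Suppose $a$ is optimal at $x_\epsilon$ along a sequence $\epsilon\to0$ with $x_\epsilon\to x$. We claim that $x\in P_a$. If $\ell_i(x)<0$, take a leaf $b$ whose path leaves that of $a$ at step $i$. Then

$$
(v_b-v_a)\cdot x_\epsilon=-2\epsilon^i\ell_i(x_\epsilon)+O(\epsilon^{i+1})>0
$$

for small $\epsilon$, a contradiction.

For part 1, fix $x$ outside the tested hyperplanes. By the claim, for all small $\epsilon$ the only optimal state is the leaf reached by $x$. Dominated convergence finishes the proof.

For part 2, suppose there are errors for arbitrarily small $\epsilon$. The unit contexts of relative gap at least $\Delta$ form a compact set. So along a subsequence the misclassified contexts $x_\epsilon$ converge to some $x$, and the wrong leaf $a$ is fixed. The claim gives $x\in P_a$, so eventually $\omega(x_\epsilon)=\omega(x)=w_a$, a contradiction. ∎

**Theorem 8.** *For $r\ge1$, $0<\Delta\le1$ and $0<p<1$,*

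$$
k_{\rm gap}(r,\Delta)\le(C/\Delta)^r,\qquad k_{\rm avg}(r,p)\le e^{C_pr},
$$

*where $C_p$ depends only on $p$.*

*Proof. Gapped contexts.* Put $M=\lceil2\pi D/\Delta\rceil$ and $\theta_i=\pi i/M$ for $0\le i\le M$. Test the signs of all $A_x(\theta_i)$ and $B_x(\theta_i)$, omitting tests that do not split the current cone. The leaves are the chambers of at most $2M+2$ hyperplanes through the origin. Their number is at most $2\sum_{i\le r}\binom{2M+1}{i}\le(C/\Delta)^r$.

Let $x,x'$ have relative gap at least $\Delta$ and lie in one closed chamber. At each $\theta_i$, the values of $F_x$ and $F_{x'}$ lie in a common closed quadrant. By Bernstein's inequality, each argument moves by at most $\arcsin(1/4)<\pi/4$ within a grid interval. Thus $F_x/F_{x'}$ is never negative, and $\omega(x)=\omega(x')$. Lemma 7 applies.

*Random contexts.* We give a procedure that computes $\omega(x)$ with at most $C_pD$ tests, with probability greater than $p$. Truncating it at that depth gives a tree with at most $2^{C_pD}$ leaves, to which Lemma 7 applies. Tests of identically zero forms are omitted.

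First test the sign of $x_0$, so that $u=|x_0|$ becomes a linear form. Put $\theta_i=\pi i/(2D)$ for $0\le i\le2D$. Find the integer parts of all $A_x(\theta_i)/u$ and $B_x(\theta_i)/u$ by successive comparisons. This takes at most $C\sum_i(1+|F_x(\theta_i)|/u)$ tests.

If $x$ and $x'$ give the same answers, then $E=F_x/u-F_{x'}/u'$ has modulus at most $\sqrt2$ on the grid. Bernstein's inequality gives $\|E\|_\infty\le\sqrt2+\|E\|_\infty/2$, and hence $\|E'\|_\infty\le2D$. For $\theta$ in a grid interval $I$, put $S(\theta)=\max_I|F_x'|/D$. By fixing one representative $x'$ for each list of answers, the procedure obtains numbers $\Lambda_I$ with

$$
S\le u\Lambda_I\le S+4u\quad\text{on }I.
$$

Now process each $I$ recursively. On a subinterval $J$, test whether one of $\pm A_x,\pm B_x$ exceeds $u\Lambda_ID|J|$ at the midpoint. If so, that function is positive throughout $J$ and we stop. Otherwise we bisect $J$.

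Suppose two contexts complete the procedure with the same answers. On every final interval their functions $F$ lie in a common open half-plane, so they have the same winding number.

On a bisected interval we have $|F_x|\le2u\Lambda_ID|J|$. Summing a geometric series, the number of bisected intervals is

$$
\int_0^\pi\sum_{\text{bisected }J\ni\theta}\frac{d\theta}{|J|}\le4D\int_0^\pi\frac{S+4u}{|F_x|}\,d\theta. \tag{11}
$$

The bound $DS\le|F_x'(\theta_i)|+\int_I|F_x''|$, with $\theta_i$ an endpoint of $I$, gives $\mathbb ES^3\le C$. The variables $A_x(\theta)$ and $B_x(\theta)$ are independent, and the Cauchy–Binet formula gives

$$
\operatorname{Var}A_x(\theta)\,\operatorname{Var}B_x(\theta)=D^{-2}\sum_{\alpha<\beta}\sin^2\big((\beta-\alpha)\theta\big)\ge c\sin^2\theta .
$$

The last step uses $|\sin\theta|\le|\sin j\theta|+|\sin(j+1)\theta|$. Since $|F_x|^2\ge|A_xB_x|$, it follows that $\mathbb E|F_x(\theta)|^{-3/2}\le C|\sin\theta|^{-3/4}$.

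By Hölder's inequality, (11) has expectation at most $CD$. Also $\mathbb E|F_x(\theta_i)|\le1$ and $\Pr[u\le\delta]\le\delta$. Markov's inequality now bounds the total number of tests by $C_pD$ with probability greater than $p$. ∎

The states built above have energy density close to zero, but they can be replaced by low energy states at a cost of $e^{O(r)}$. Fix $\eta\in(0,1)$ and an $\eta$-net of the unit sphere of the norm $\|f_x\|_1$, with at most $(3/\eta)^D$ points. For each net point $y$ choose $u_y\in\mathcal K$ with $u_y\cdot y=1$. For small $\epsilon$, Lemma 6 realises each vector $(1-\eta)u_y+\epsilon v_a$ in phase $w_a$.

The maximisations over $y$ and $a$ are separate, so the recommended phase is unchanged. The recommended state now attains at least a fraction $1-2\eta$ of the ground state energy for every context.

## V. Phase classifier for the cluster model

For $r\le2$, the gap can close only if $f_x(1)=0$, $f_x(-1)=0$ or $x_0=x_2$. Consider the eight vectors defined by

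$$
v_s\cdot x=\tfrac14\big(s_1f_x(1)+s_2f_x(-1)+2s_3(x_0-x_2)\big),\qquad s\in\{\pm1\}^3. \tag{12}
$$

Each is optimal exactly on one closed chamber of these three planes. All gapped contexts in a closed chamber have the same phase. After scaling the vectors down, Lemma 6 gives eight states that are correct on every gapped context. By Theorem 5, no finite environment does this for $r\ge3$.

In the plane $x=(1,j_1,j_2)$ studied in [1], the phase diagram has five regions:

- the triangle with vertices $(0,-1)$ and $(\pm2,1)$, where $\omega=0$;
- the two wedges $|j_1|>|1+j_2|$, where $\omega=1$;
- the remaining regions above and below the triangle, where $\omega=2$.

The five limiting ground states have energy vectors $(1,0,0)$, $(0,\pm1,0)$ and $(0,0,\pm1)$. They assign $\omega=0$ to the square $|j_1|,|j_2|<1$ instead of the triangle. The mismatch reported in [1] therefore persists with unlimited data. No other choice of five states removes it.

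**Theorem 9.** *The least number of states that classifies every gapped context $(1,j_1,j_2)$ correctly is seven.*

*Proof. Upper bound.* Since $f_x(1)+f_x(-1)+2(1-j_2)=4$, the pattern $s=(-,-,-)$ in (12) is never optimal. The other seven vectors are

$$
(1,0,0),\qquad(0,0,\pm1),\qquad\tfrac12(1,\pm1,-1),\qquad\tfrac12(-1,\pm1,1).
$$

The first three belong to the ground states of $g=1$ and $g=\pm z^2$, which have the required phases. The last four must have $\omega=1$.

Averaging $e^{-i\theta}f_x(e^{i\theta})$ over $[0,\pi]$ gives $\|f_x\|_1\ge\big(x_1^2+\frac4{\pi^2}(x_0-x_2)^2\big)^{1/2}$. By the Cauchy–Schwarz inequality, each of the four vectors satisfies

$$
|v\cdot x|\le\sqrt{\tfrac14+\tfrac{\pi^2}{16}}\;\|f_x\|_1\le0.94\,\|f_x\|_1 .
$$

They are therefore interior to $\mathcal K$, and Lemma 6 realises them with $\omega=1$.

*Lower bound.* Take a correct environment, and call the set where a state is optimal its cell. The cells with nonempty interior cover the plane. Every neighbourhood of a gapless point contains two phases, so the interior of each cell lies in one of the five regions. It suffices to show that each wedge needs two states.

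Suppose a single state $a$ serves the right wedge. Near the point $P=(2,1)$, this wedge is the half-plane $f_x(-1)<0$. Let $b$ be any state that is optimal at $P$. The affine function $(v_b-v_a)\cdot x$ vanishes at $P$ and is nonpositive on a half-disc of the wedge centred at $P$. Hence it equals $c_bf_x(-1)$ for some $c_b\ge0$.

Near $P$, only states that are optimal at $P$ can be optimal. On the opposite half-disc, the optimal states are thus the same at every point, namely those with the largest $c_b$. But that half-disc contains contexts with $\omega=0$ and contexts with $\omega=2$, a contradiction. The left wedge is symmetric, so at least $1+1+1+2+2=7$ states are needed. ∎

## VI. Outlook

For generalised cluster chains, the number of states needed to classify phases by lowest energy is now determined up to constant factors in the exponent. The models in [1] are special because their phase boundaries are flat. At longer range the contexts still span only $r+1$ dimensions, but the list of states has to grow exponentially.

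We have not optimised the constants, and the exact exponents remain open. Our upper bounds use ground states of chains whose range may greatly exceed $r$, and Lemma 6 gives no quantitative control of their gap. We do not know whether $e^{O(r)}$ states suffice for random couplings if the states must be ground states of range-$r$ chains. The lower bounds apply to that case unchanged.

Lemma 3 makes no reference to spin chains. It may yield similar bounds for other invariants that count local crossings, such as Chern numbers in two dimensions.
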